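# On the Inequivalence of Two Semidefinite Programming Relaxations For Odd-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the semidefinite relaxations of Nie and Wang (NW) and of Jiang, Ma and Zhang (JMZ) for the best rank-1 approximation of a real symmetric tensor of order $m$ and dimension $n$. They are known to be equivalent for even $m$. We show that they are inequivalent for every odd $m\geqslant 3$ once $n$ is large. For $m=3$, the NW bound is never worse than the JMZ bound. For each fixed odd $m\geqslant3$ and all large $n$, there is a tensor for which NW is tight while JMZ overestimates the optimal value by a factor $\Omega(n^{1/(9(m-1))})$. For each fixed odd $m\geqslant5$ and all large $n$, there is an explicit tensor for which JMZ is tight while NW overestimates it by a factor $\Omega(n^{(m-3)/16})$. For $m=3$, equivalence is restored up to a factor $3\sqrt3/4$ if JMZ is optimized over the nonsymmetric representatives of the cubic form.

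**Keywords** Polynomial Optimization Over a Single Sphere, Semidefinite Programming, Best Rank-1 Tensor Approximation, Sums of Squares

**MSC(2010)** 15A69, 90C22, 90C26

## 1 Introduction

This paper concerns the problem

$$\lambda(f):=\max_{x\in\mathbb R^n}\ f(x)\quad\text{s. t.}\quad\|x\|=1,\tag{1.1}$$

where $f$ is a real form of odd degree $m=2d+1\geqslant3$. Solving (1.1) amounts to finding a best rank-1 approximation of the symmetric tensor of $f$. It is NP-hard already for $m=3$ [9].

Two semidefinite programming (SDP) relaxations for rank-1 approximation were proposed by Nie and Wang [17] and by Jiang, Ma and Zhang [15]. Hu, Jiang, Liu and Wen [13] proved that they are equivalent for tensors of even order. A tensor of odd order must first be converted into one of even order, and here the two methods differ. Nie and Wang, following [16], multiply $f$ by a new variable. Jiang, Ma and Zhang eliminate one mode by the Cauchy–Schwarz inequality, which replaces $f$ by a multiple of $\|\nabla f\|^2$. Both conversions are recalled in [13], and both preserve the original problem. We ask whether they also give the same relaxation value.

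Earlier work compares such relaxations with the true optimum. Approximation bounds are given in [16], and convergence rates for the associated hierarchy in [4]. Polynomial gaps for random tensors are proved in [2, 10], and a Cauchy–Schwarz step of the above kind is a standard tool for odd orders in that literature. Explicit quartics with a gap are studied in [6, 18]. We know of no previous comparison of the two odd-order relaxations with each other.

Our answer has two parts. The first concerns third-order tensors. We prove that NW is always at least as tight as JMZ. We also locate the source of the difference. JMZ uses the particular decomposition $f=x^\top(\nabla f/3)$, whereas NW agrees, up to a factor $3\sqrt3/4$, with the best bound obtainable from any decomposition $f=x^\top V(x)$.

The second part shows that the difference can be polynomially large. For every fixed odd $m\geqslant3$ and large $n$, we prove by a random choice of signs that NW can be tight while JMZ is off by a factor $\Omega(n^{1/(9(m-1))})$. This happens even for $m\geqslant5$, where JMZ is by far the larger SDP. For every fixed odd $m\geqslant5$ and large $n$, an explicit construction gives the opposite behavior, with a factor $\Omega(n^{(m-3)/16})$. Together with [13], this determines how the two methods are ordered: they are equal in even orders, NW dominates in order three, and neither dominates in higher odd orders. The exponents are not claimed to be sharp.

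**Notations.** We write $[k]=\{1,\dots,k\}$. Vector norms are Euclidean and matrix norms are spectral. The coefficient of a monomial $\mu$ in a form $h$ is $h[\mu]$. For polynomials, $p\preceq q$ means that $q-p$ is a sum of squares (SOS). Such inequalities can be added, and they can be multiplied by an SOS polynomial. We often use

$$2pq\preceq p^2+q^2,\qquad\Big(\sum_ip_iq_i\Big)^2\preceq\Big(\sum_ip_i^2\Big)\Big(\sum_iq_i^2\Big),\tag{1.2}$$

where the second relation follows from Lagrange's identity.

Section 2 describes the two relaxations and collects the tools for estimating them. Third-order tensors are treated in Section 3, and the polynomial gaps in Section 4. Section 5 gives a cubic example in 21 variables and a consequence for nonsymmetric tensors.

## 2 The Two SDP Relaxation Methods In Odd Order

### 2.1 The Relaxation Of An Even Form

For a form $p$ of degree $2k$ in variables $z$, define

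$$\operatorname{sos}(p):=\max_L\ L(p)\quad\text{s. t.}\quad L(\|z\|^{2k})=1,\quad L(h^2)\geqslant0\ \text{ for all forms }h\text{ of degree }k,\tag{2.1}$$

where $L$ is a linear functional on the forms of degree $2k$. This is the SDP of [17]. By [13, Theorem 2.2], the SDP of [15] for the symmetric tensor of $p$ has the same value. Integration over the sphere is strictly feasible for (2.1), so strong duality gives

$$\operatorname{sos}(p)=\min\{\gamma:\ p\preceq\gamma\|z\|^{2k}\}.\tag{2.2}$$

In particular, $p\preceq q$ implies $\operatorname{sos}(p)\leqslant\operatorname{sos}(q)$.

A nonnegative value $\operatorname{sos}(p)$ is unchanged if we add variables $z'$ that do not occur in $p$. One inequality follows by setting $z'=0$, and the other from $\|z\|^{2k}\preceq(\|z\|^2+\|z'\|^2)^k$. We may therefore pad all our examples with unused variables.

### 2.2 Nie-Wang's Approach [17]

Let $t$ be a new variable and let $\kappa_m=(m+1)^{(m+1)/2}m^{-m/2}$. The maximum of $tf(x)$ on the unit sphere of $\mathbb R^{n+1}$ is $\lambda(f)/\kappa_m$. The NW bound is therefore

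$$N(f):=\kappa_m\operatorname{sos}(tf).\tag{2.3}$$

Its matrix variable has order $\binom{n+d+1}{d+1}$.

### 2.3 Jiang-Ma-Zhang's Approach [15]

Let $\mathcal F$ be the symmetric multilinear form with $\mathcal F(x,\dots,x)=f(x)$. Banach's theorem [1] states that $\lambda(f)$ is also the maximum of $\mathcal F(x^1,\dots,x^m)$ over unit vectors $x^1,\dots,x^m$. Hence $\lambda(f)^2$ is the maximum on the unit sphere of

$$\sum_{i=1}^n\mathcal F(x,\dots,x,e_i)^2=m^{-2}\|\nabla f(x)\|^2.$$

The JMZ bound is

$$J(f):=m^{-1}\operatorname{sos}(\|\nabla f\|^2)^{1/2}.\tag{2.4}$$

After repeated rows and columns are removed, its matrix variable has order $\binom{n+2d-1}{2d}$.

Both $N(f)$ and $J(f)$ are at least $\lambda(f)$. We call a relaxation *tight* when its bound equals $\lambda(f)$.

### 2.4 Upper And Lower Estimates

Tightness will follow from an SOS version of Maclaurin's inequality. This is classical, and the case $k=\ell$ is due to Hurwitz [14].

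**Lemma 2.1.** *Let $s_1,\dots,s_\ell$ be SOS polynomials, and let $M_k$ be the average of $s_{i_1}\cdots s_{i_k}$ over all tuples of distinct indices. Then $M_k\preceq M_1^k$ for $1\leqslant k\leqslant\ell$.*

*Proof.* For $k<\ell$, expanding $M_1M_k$ gives

$$M_1M_k-M_{k+1}=\frac{k}{2\ell}\operatorname{avg}\big[(s_{i_1}-s_{i_{k+1}})^2s_{i_2}\cdots s_{i_k}\big],$$

where the average is over distinct $i_1,\dots,i_{k+1}$. Thus $M_{k+1}\preceq M_1M_k$, and the claim follows by induction. □

For lower estimates, we start from a functional that is infeasible for (2.1) and repair it by adding moments of a measure. This strategy is familiar from [2, 10]. Our measures are supported on sparse vectors.

Let $R(h)$ be a quadratic function of the coefficients of a form $h$ of degree $k$. We say that $R$ has *cost at most $W$* if there are weights $w_\mu\geqslant0$, indexed by the squarefree monomials of degree $k$, such that

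$$R(h)\geqslant-\sum_\mu w_\mu h[\mu]^2\ \text{ for all }h,\qquad\sum_\mu w_\mu\leqslant W.$$

Cost bounds add when quadratic functions are added.

**Lemma 2.2.** *Let $\mu_1,\dots,\mu_a$ and $\nu_1,\dots,\nu_{a'}$ be squarefree monomials of degree $k$, and let $B\in\mathbb R^{a\times a'}$. Then $\sum_{i,j}B_{ij}h[\mu_i]h[\nu_j]$ has cost at most $\sqrt{aa'}\,\|B\|$.*

*Proof.* Apply $u^\top Bv\geqslant-\frac12\|B\|\big(\sqrt{a'/a}\,\|u\|^2+\sqrt{a/a'}\,\|v\|^2\big)$ and sum the weights. □

**Lemma 2.3.** *Let $p$ be a form of degree $2k$ that is either nonnegative or a linear combination of squarefree monomials. Let $L_0$ be a linear functional that vanishes on all monomials that are not squarefree. If $L_0(p)>0$ and $h\mapsto L_0(h^2)$ has cost at most $W$, then*

$$\operatorname{sos}(p)\geqslant\frac{L_0(p)}{k^kW}.$$

*Proof.* For a squarefree monomial $\mu$ of degree $k$, let $\mathsf E_\mu$ denote expectation when the variables of $\mu$ are independent uniform signs and all other variables are zero. If $\nu$ is a monomial of degree $k$ and $\mathsf E_\mu[\mu\nu]\ne0$, then every variable of $\mu$ has an odd exponent in $\nu$. This forces $\nu=\mu$. Hence

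$$\mathsf E_\mu[h^2]\geqslant(\mathsf E_\mu[\mu h])^2=h[\mu]^2,$$

and $L=L_0+\sum_\mu w_\mu\mathsf E_\mu$ is nonnegative on squares.

Either assumption on $p$ gives $\mathsf E_\mu[p]\geqslant0$. Moreover, $L_0(\|z\|^{2k})=0$ and $\mathsf E_\mu[\|z\|^{2k}]=k^k$. If $p\preceq\gamma\|z\|^{2k}$, applying $L$ yields

$$0<L_0(p)\leqslant L(p)\leqslant\gamma k^k\sum_\mu w_\mu.$$

The claim follows from (2.2). □

## 3 Third-Order Tensors

For a cubic form $f$, define

$$J^*(f):=\inf\big\{\operatorname{sos}(\|V\|^2)^{1/2}:\ V=(V_1,\dots,V_n)\text{ consists of quadratic forms},\ x^\top V(x)=f(x)\big\}.$$

Thus $J^*$ applies the elimination step of [15] to every tensor that represents $f$, symmetric or not, and keeps the best bound. The symmetric tensor corresponds to $V=\nabla f/3$.

**Theorem 3.1.** *Every real cubic form $f$ in $n$ variables satisfies*

$$\lambda(f)\leqslant N(f)\leqslant J^*(f)\leqslant J(f)\leqslant\sqrt n\,\lambda(f)\qquad\text{and}\qquad J^*(f)\leqslant\frac{3\sqrt3}{4}N(f).$$

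*Proof.* Put $s=\|x\|^2$. Suppose that $f=x^\top V$ and $\|V\|^2\preceq\rho^2s^2$ with $\rho>0$. By (1.2),

$$\begin{aligned}tf=\sum_i(tx_i)V_i&\preceq\frac{\sqrt3\rho}{2}t^2s+\frac{1}{2\sqrt3\rho}\|V\|^2\preceq\frac{\sqrt3\rho}{6}(3t^2s+s^2)\\&=\frac{3\sqrt3\rho}{16}(s+t^2)^2-\frac{\sqrt3\rho}{48}(s-3t^2)^2.\end{aligned}$$

Since $\kappa_3=16/(3\sqrt3)$, we obtain $N(f)\leqslant\rho$. This proves $N(f)\leqslant J^*(f)$. The choice $V=\nabla f/3$ gives $J^*(f)\leqslant J(f)$.

By Section 2.3, both quadratic forms $\lambda(f)s\pm\partial_if/3$ are nonnegative, and hence SOS. Multiplying them gives $(\partial_if/3)^2\preceq\lambda(f)^2s^2$. Summing over $i$ yields $J(f)\leqslant\sqrt n\,\lambda(f)$.

For the last inequality, let $\gamma=\operatorname{sos}(tf)$ and write

$$\gamma(s+t^2)^2-tf=\|q(x)+tAx+t^2c\|^2,$$

where $q$ is a vector of quadratic forms, $A$ is a matrix and $c$ is a constant vector. Comparing the coefficients of $1,t,t^2,t^4$ gives

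$$\|q\|^2=\gamma s^2,\qquad2q^\top Ax=-f,\qquad\|Ax\|^2+2c^\top q=2\gamma s,\qquad\|c\|^2=\gamma.$$

The first and last identities give $|c^\top q|\leqslant\gamma s$ at every point. The third then gives $\|A\|^2\leqslant4\gamma$. Set $V=-2A^\top q$. Then $x^\top V=f$, and since $4\gamma I-AA^\top$ is positive semidefinite,

$$\|V\|^2=4q^\top AA^\top q\preceq16\gamma\|q\|^2=16\gamma^2s^2.$$

Hence $J^*(f)\leqslant4\gamma=\frac{3\sqrt3}{4}N(f)$. □

In particular, NW is tight for a cubic whenever JMZ is. Nonnegative quartic forms in at most three variables are SOS [8], so both relaxations are tight for all cubics with $n\leqslant3$.

## 4 Polynomial Gaps Between The Two Relaxations

Every form $f$ of degree $m$ constructed in this section is a sum of distinct squarefree monomials with coefficients $\pm1$. Giving the variables of one monomial suitable values $\pm m^{-1/2}$, and setting the others to zero, shows that

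$$\lambda(f)\geqslant m^{-m/2}.\tag{4.1}$$

### 4.1 Tensors For Which Only NW Is Tight

The construction borrows an idea from bound entangled states with secret key [11, 12]. In [12], a signed permutation matrix is chosen so that its partial transpose is a Hadamard block of much smaller trace norm. We need such a saving for all nontrivial rearrangements of a fully symmetric moment matrix at once, and for a number of summands that grows as a power of $n$. We obtain it from many overlapping partitions of one set.

Fix integers $r\geqslant2$ and $b\geqslant1$, and let $T=[b]\times\mathbb Z_r$. For $k\in\mathbb Z_r^b$, $j\in\mathbb Z_r$ and $I\subseteq\mathbb Z_r$, put

$$S_{k,j}=\{(i,j+k_i):i\in[b]\},\qquad S_{k,I}=\bigcup_{j\in I}S_{k,j}.$$

For each $k$, the $r$ sets $S_{k,j}$ partition $T$. We use $r+1$ groups of variables:

$$x=(x_c)_{c\in\{0,1\}^T},\qquad y^j=(y^j_{k,u})_{k\in\mathbb Z_r^b,\ u\in\{0,1\}^{S_{k,j}}}\quad(j\in\mathbb Z_r).$$

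The group $x$ has $2^{rb}$ variables, and each $y^j$ has $(2r)^b\leqslant2^{rb}$. If a binary assignment $c$ is defined at least on $S_{k,I}$, write

$$Y^I_{k,c}=\prod_{j\in I}y^j_{k,\,c|S_{k,j}},\qquad Y_{k,c}=Y^{\mathbb Z_r}_{k,c}.$$

Given signs $\varepsilon_{k,c}=\pm1$, define

$$g_c=\sum_k\varepsilon_{k,c}Y_{k,c},\qquad f=\sum_cx_cg_c.\tag{4.2}$$

We first show that NW is tight for all choices of signs. Write $s_j=\|y^j\|^2$ and $\|y\|^2=\sum_js_j$.

**Lemma 4.1.** *If $r=2d$ and $m=r+1$, then the form (4.2) satisfies $N(f)=\lambda(f)=m^{-m/2}$.*

*Proof.* Fix $I\subset\mathbb Z_r$ with $|I|=d$. For $k\in\mathbb Z_r^b$ and $u\in\{0,1\}^{S_{k,I}}$, let

$$P_{k,u}=Y^I_{k,u},\qquad Q_{k,u}=\sum_{c:\ c|S_{k,I}=u}\varepsilon_{k,c}\,x_c\,Y^{I^c}_{k,c}.$$

Then $f=\sum_{k,u}P_{k,u}Q_{k,u}$. Put $s_{j,k}=\sum_v(y^j_{k,v})^2$, so that $s_j=\sum_ks_{j,k}$. Since the sets $S_{k,j}$ partition $T$, expansion and (1.2) give

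$$\sum_uP_{k,u}^2=\prod_{j\in I}s_{j,k},\qquad Q_{k,u}^2\preceq\Big(\sum_{c:\ c|S_{k,I}=u}x_c^2\Big)\prod_{j\notin I}s_{j,k}.$$

Both $I$ and $I^c$ are nonempty, so summation yields

$$\sum_{k,u}P_{k,u}^2\preceq\prod_{j\in I}s_j,\qquad\sum_{k,u}Q_{k,u}^2\preceq\|x\|^2\prod_{j\notin I}s_j.\tag{4.3}$$

Consequently,

$$2tf\preceq t^2\prod_{j\in I}s_j+\|x\|^2\prod_{j\notin I}s_j.$$

We average over $I$ and apply Lemma 2.1 twice, first to the $s_j$ and then to the $d+1$ resulting factors:

$$tf\preceq\frac{t^2+\|x\|^2}{2}\Big(\frac{\|y\|^2}{2d}\Big)^d\preceq\Big(\frac{t^2+\|x\|^2+\|y\|^2}{2d+2}\Big)^{d+1}.$$

Thus $N(f)\leqslant\kappa_m(m+1)^{-(m+1)/2}=m^{-m/2}$, and (4.1) gives equality. □

The main step is a lower estimate for $\|\nabla_xf\|^2=\sum_cg_c^2$. We use the fact that a $D\times D$ matrix $B$ of independent uniform signs satisfies

$$\mathsf E\|B\|\leqslant3\sqrt D.\tag{4.4}$$

Indeed, Jensen's inequality gives $\mathsf E\|B\|\leqslant\sqrt{\pi/2}\,\mathsf E\|G\|$ for a standard Gaussian matrix $G$, and $\mathsf E\|G\|\leqslant2\sqrt D$ by [3, Theorem II.13].

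**Lemma 4.2.** *Let $\theta=(1+2^{-1/2})/2$. For all $r\geqslant2$ and $b\geqslant1$, there are signs $\varepsilon_{k,c}$ such that*

$$\operatorname{sos}\Big(\sum_cg_c^2\Big)\geqslant\frac{\theta^{-b}}{2(4r)^r}.$$

*Proof.* Choose the signs independently and uniformly, and put $K=r^b$. For $k\ne l$, the monomial $Y_{k,c}Y_{l,c}$ is squarefree and determines both $\{k,l\}$ and $c$. We may therefore define

$$L_0(Y_{k,c}Y_{l,c})=\varepsilon_{k,c}\varepsilon_{l,c}\qquad(k\neq l),$$

and let $L_0$ vanish on all other monomials of degree $2r$. Then

$$L_0\Big(\sum_cg_c^2\Big)=2^{rb}K(K-1)\geqslant2^{rb}K^2/2.\tag{4.5}$$

Listing the factorizations of these monomials into two monomials of degree $r$ gives

$$L_0(h^2)=\frac12\sum_{k\ne l}\ \sum_{|I|+|I'|=r}R_{k,l,I,I'}(h),$$

where $(k,l)$ runs over ordered pairs and

$$R_{k,l,I,I'}(h)=\sum_c\varepsilon_{k,c}\varepsilon_{l,c}\;h\big[Y^I_{k,c}Y^{I'}_{l,c}\big]\;h\big[Y^{I^c}_{k,c}Y^{(I')^c}_{l,c}\big].\tag{4.6}$$

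The terms with $(I,I')=(\mathbb Z_r,\emptyset)$ or $(\emptyset,\mathbb Z_r)$ contribute

$$\sum_c\Big(\sum_k\varepsilon_{k,c}h[Y_{k,c}]\Big)^2-\sum_{k,c}h[Y_{k,c}]^2$$

to $L_0(h^2)$. This has cost at most $2^{rb}K$.

In every remaining term, $I$ and $I'$ are nonempty proper subsets of $\mathbb Z_r$. Set

$$U=S_{k,I}\cap S_{l,I'},\qquad U'=T\setminus(S_{k,I}\cup S_{l,I'}).$$

Since $|S_{k,I}|+|S_{l,I'}|=|T|$, these two sets have the same size

$$a=a(k,l)=\sum_{i=1}^b\big|(I+k_i)\cap(I'+l_i)\big|.\tag{4.7}$$

The first monomial in (4.6) does not depend on $c|U'$, and the second does not depend on $c|U$. Fix $c$ outside $U\cup U'$, which can be done in $2^{rb-2a}$ ways. The corresponding part of (4.6) has the form in Lemma 2.2, with rows indexed by $c|U$ and columns by $c|U'$. Its matrix has order $2^a$. Its entries are independent uniform signs because $k\ne l$. By Lemma 2.2 and (4.4), we obtain a cost bound for (4.6) whose expectation is at most

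$$2^{rb-2a}\cdot2^a\cdot3\cdot2^{a/2}=3\cdot2^{rb}\,2^{-a/2}.$$

To sum these bounds, let $k$ and $l$ be independent and uniform in $\mathbb Z_r^b$. The summands in (4.7) are then independent. The $i$th one vanishes exactly when $I'+(l_i-k_i)=I^c$. The shifts taking $I'$ to $I^c$, if there are any, form a coset of the stabilizer of $I'$. This stabilizer is a proper subgroup of $\mathbb Z_r$, so each summand vanishes with probability at most $1/2$. It follows that

$$\sum_{k\ne l}2^{-a(k,l)/2}\leqslant\sum_{k,l}2^{-a(k,l)/2}\leqslant K^2\theta^b.$$

There are at most $\binom{2r}{r}\leqslant4^r/2$ pairs $(I,I')$, and $K\theta^b\geqslant1$. Hence the expectation of our total cost bound is at most

$$2^{rb}\Big(K+\frac34\,4^rK^2\theta^b\Big)\leqslant4^r\,2^{rb}K^2\theta^b=:W.$$

For some choice of signs, $L_0(h^2)$ therefore has cost at most $W$. Lemma 2.3 and (4.5) complete the proof. □

The two lemmas give the first separation.

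**Theorem 4.3.** *For every odd $m\geqslant3$ there is a constant $c_m>0$ with the following property. For every $n\geqslant m2^{m-1}$, there is a nonzero real form $f$ of degree $m$ in $n$ variables such that*

$$N(f)=\lambda(f)\qquad\text{and}\qquad J(f)\geqslant c_m\,n^{\frac1{9(m-1)}}\,\lambda(f).$$

*Proof.* Let $r=m-1$, and let $b\geqslant1$ be the largest integer with $m2^{rb}\leqslant n$. Take (4.2) with the signs of Lemma 4.2 and pad it to $n$ variables. Lemma 4.1 gives $N(f)=\lambda(f)=m^{-m/2}$. Since $\sum_cg_c^2\preceq\|\nabla f\|^2$, we have

$$\frac{J(f)}{\lambda(f)}\geqslant\frac{m^{m/2-1}}{\sqrt{2(4r)^r}}\;\theta^{-b/2}.$$

Finally, $\theta^{-1}=4-2\sqrt2>2^{2/9}$, so

$$\theta^{-b/2}>(2^{rb})^{1/(9r)}>\big(n/(m2^r)\big)^{1/(9r)}.\qquad\square$$

For cubics, Theorems 3.1 and 4.3 place the worst ratio $J/N$ between $c_3n^{1/18}$ and $n^{1/2}$. They also show that $J/J^*$ can be $\Omega(n^{1/18})$. Thus symmetrizing a tensor before the Cauchy–Schwarz step can lose a power of the dimension.

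### 4.2 Tensors For Which Only JMZ Is Tight

Let $m=2d+1\geqslant5$, and let $E$ be the edge set of the complete graph on $[m]$. Denote by $E_j$ the set of edges at the vertex $j$, and by $E(I)$ the set of edges inside $I\subseteq[m]$. Let $q\geqslant|E|$ be a power of two, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Choose distinct elements $a_e\in\mathbb F_q$ for $e\in E$, and put

$$\varepsilon(c)=\chi\Big(\sum_{\{e,e'\}}\frac{c_ec_{e'}}{a_e+a_{e'}}\Big),\qquad c\in\mathbb F_q^E,$$

where the sum is over unordered pairs of distinct edges. Quadratic phases with full-rank off-diagonal blocks are known from the construction of absolutely maximally entangled states [7].

For each $j\in[m]$, introduce variables $x^j=(x^j_u)$ indexed by $u\in\mathbb F_q^{E_j}$. Define

$$X^I_c=\prod_{j\in I}x^j_{c|E_j},\qquad f=\sum_{c\in\mathbb F_q^E}\varepsilon(c)X_c^{[m]}.\tag{4.8}$$

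This form has $mq^{m-1}$ variables. The next proof is an SOS version of the repeated Cauchy–Schwarz argument behind inequalities of Finner's type [5].

**Lemma 4.4.** *The form (4.8) satisfies $J(f)=\lambda(f)=m^{-m/2}$.*

*Proof.* Write $s_j=\|x^j\|^2$. For $1\leqslant k\leqslant m$, let $u$ be an assignment to $E([k])$, and let $w$ be an assignment to the edges between $[k]$ and its complement. Put

$$g^k_{u,w}=\sum_{c\text{ extending }(u,w)}\varepsilon(c)X_c^{[m]\setminus[k]}.$$

We prove by downward induction on $k$ that, for every $u$,

$$\sum_w(g^k_{u,w})^2\preceq\prod_{j>k}s_j.\tag{4.9}$$

For $k=m$, both sides equal one. For $k<m$, split $w=(w',w'')$, where $w'$ is the part on the edges at the vertex $k+1$. Let $v$ range over assignments to the edges from $k+1$ to larger vertices. Then

$$g^k_{u,w}=\sum_vx^{k+1}_{(w',v)}\,g^{k+1}_{(u,w'),(w'',v)}.$$

By (1.2) and the induction hypothesis,

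$$\sum_{w',w''}(g^k_{u,w})^2\preceq\sum_{w'}\Big(\sum_v(x^{k+1}_{(w',v)})^2\Big)\Big(\sum_{w'',v}(g^{k+1}_{(u,w'),(w'',v)})^2\Big)\preceq s_{k+1}\prod_{j>k+1}s_j.$$

This proves (4.9).

For $k=1$, the left side of (4.9) is $\|\nabla_{x^1}f\|^2$. Only $|\varepsilon(c)|=1$ was used, so the same argument applies to every vertex. Lemma 2.1 now gives

$$\|\nabla f\|^2\preceq\sum_{i=1}^m\prod_{j\ne i}s_j\preceq m\big(\|x\|^2/m\big)^{m-1}.$$

Hence $J(f)\leqslant m^{-m/2}$, and (4.1) gives equality. □

**Lemma 4.5.** *The form (4.8) satisfies*

$$N(f)\geqslant2^d\binom md^{-1}q^{d(d-1)/4}\,\lambda(f).$$

*Proof.* Set $L_0(tX_c^{[m]})=\varepsilon(c)$, and let $L_0$ vanish on all other monomials of degree $2d+2$. Then $L_0(tf)=q^{|E|}$ and

$$L_0(h^2)=2\sum_{|I|=d}\ \sum_c\varepsilon(c)\,h[tX^I_c]\,h[X^{I^c}_c].$$

Put $\alpha=\binom d2$ and $\beta=\binom{d+1}2$. Fix $I$ and the values of $c$ on the edges between $I$ and $I^c$. The first monomial then depends only on $u=c|E(I)\in\mathbb F_q^\alpha$, and the second only on $v=c|E(I^c)\in\mathbb F_q^\beta$. The coefficient matrix has entries

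$$B_{uv}=\varphi(u)\psi(v)\chi(u^\top Cv),\qquad C=\Big(\frac1{a_e+a_{e'}}\Big)_{e\in E(I),\,e'\in E(I^c)},$$

where $\varphi$ and $\psi$ take values in $\{\pm1\}$.

The Cauchy matrix $C$ has full row rank, so $(u-u')^\top C\neq0$ for $u\ne u'$. Orthogonality of characters then shows that the rows of $B$ are orthogonal, and $\|B\|=q^{\beta/2}$. By Lemma 2.2, $L_0(h^2)$ has cost at most

$$2\binom md\,q^{|E|-\alpha-\beta}\,q^{(\alpha+\beta)/2}\,q^{\beta/2}=2\binom mdq^{|E|-\alpha/2}.$$

Lemma 2.3 gives

$$\operatorname{sos}(tf)\geqslant\frac{q^{\alpha/2}}{2\binom md(d+1)^{d+1}}.$$

By (2.3) and Lemma 4.4, $N(f)/\lambda(f)=(2d+2)^{d+1}\operatorname{sos}(tf)$, and the claim follows. □

**Theorem 4.6.** *For every odd $m\geqslant5$ there is a constant $c'_m>0$ with the following property. For every $n\geqslant m^{2m-1}$, there is an explicit nonzero real form $f$ of degree $m$ in $n$ variables such that*

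$$J(f)=\lambda(f)\qquad\text{and}\qquad N(f)\geqslant c'_m\,n^{\frac{m-3}{16}}\,\lambda(f).$$

*Proof.* Let $q$ be the largest power of two with $mq^{m-1}\leqslant n$. Then $q>m^2/2>|E|$ and $q^{m-1}>n/(m2^{m-1})$. Pad (4.8) to $n$ variables and apply Lemmas 4.4 and 4.5, noting that $q^{d(d-1)/4}=(q^{m-1})^{(m-3)/16}$. □

The exponent in Theorem 4.6 has the correct order of growth in $m$. To see this, let $M$ be the $n^d\times n^{d+1}$ unfolding of the symmetric tensor of an arbitrary form $f$ of degree $m$. By Banach's theorem, each of the $n^{m-1}$ fibers in a fixed mode has norm at most $\lambda(f)$. Hence $\|M\|\leqslant n^{(m-1)/2}\lambda(f)$. Moreover,

$$tf=(tx^{\otimes d})^\top Mx^{\otimes(d+1)}\preceq\tfrac12\|M\|\big(t^2\|x\|^{2d}+\|x\|^{2d+2}\big)\preceq\tfrac12\|M\|(t^2+\|x\|^2)^{d+1}.$$

Therefore $N(f)\leqslant\frac12\kappa_mn^{(m-1)/2}J(f)$.

## 5 Examples

The estimates of Section 4 give a gap only in large dimension. A separation already occurs for a small explicit cubic.

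**Example 5.1.** Let $\mathbb H$ denote the quaternions. Take $x=(x_0,\xi)\in\mathbb R\times\mathbb H$ and $y=(u,v)\in\mathbb H^2\times\mathbb H^2$, so that $n=21$. With $u^*v=\bar u_1v_1+\bar u_2v_2$, define

$$f=x_0(\|u\|^2-\|v\|^2)+2\operatorname{Re}(\bar\xi\,u^*v).$$

We claim that $N(f)=\lambda(f)=2/(3\sqrt3)<J(f)$.

We have $f=y^\top P(x)y$, where $P(x)y=(x_0u+v\bar\xi,\ u\xi-x_0v)$. The real matrix $P(x)$ is symmetric, and $\|P(x)y\|^2=\|x\|^2\|y\|^2$. Thus

$$tf\preceq\tfrac12(t^2+\|x\|^2)\|y\|^2\preceq\tfrac18(t^2+\|x\|^2+\|y\|^2)^2.$$

This gives $N(f)\leqslant2/(3\sqrt3)$. The form $f$ attains this value at $\xi=0$, $v=0$, $x_0=1/\sqrt3$ and $\|u\|^2=2/3$.

Let $G=\|u\|^2\|v\|^2-|u^*v|^2$. Then $\|\nabla f\|^2=\|y\|^4-4G+4\|x\|^2\|y\|^2$. If JMZ were tight, the form

$$\tfrac43(\|x\|^2+\|y\|^2)^2-\|\nabla f\|^2=\tfrac13(2\|x\|^2-\|y\|^2)^2+4G$$

would be a sum of squares of quadratic forms. Substitute $\xi=0$ and $x_0=\pm\|y\|/\sqrt2$. Each of these quadratic forms becomes $q_j(y)\pm\|y\|\ell_j(y)$, with $q_j$ quadratic and $\ell_j$ linear. Averaging over the sign gives $4G=\sum_j(q_j^2+\|y\|^2\ell_j^2)$, so $G$ would be SOS.

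The quaternionic Cauchy–Schwarz form $G$ is not SOS [6, 18]. For completeness, here is a proof. Since $G$ vanishes when $u=0$ or $v=0$, each form in an SOS representation would be a real bilinear form $u^\top Bv$. Vanishing at $v=u$ makes $B$ skew-symmetric. Vanishing at $v=u\mathbf i,u\mathbf j,u\mathbf k$ then makes $B$ anticommute with the skew-symmetric right multiplications $R_{\mathbf i},R_{\mathbf j},R_{\mathbf k}$. But $R_{\mathbf k}=R_{\mathbf j}R_{\mathbf i}$ must then also commute with $B$. Hence $B=0$, which contradicts $G\not\equiv0$.

**Example 5.2.** For a nonsymmetric third-order tensor, the relaxation in [17, Section 2.3] eliminates one mode of the trilinear form $f(x,y^0,y^1)$. If $x$ is eliminated, its bound on the maximum over three unit spheres is

$$\min\{\sqrt\gamma:\ \|\nabla_xf\|^2\preceq\gamma\|y^0\|^2\|y^1\|^2\}.$$

Take (4.2) with $r=2$ and the signs of Lemma 4.2. This is an $n\times n\times n$ tensor with $n=4^b$.

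If $y^0$ or $y^1$ is eliminated, the second inequality in (4.3) shows that the bound is at most one. It is tight, because the tensor has entries $\pm1$. If $x$ is eliminated, then $\|y^0\|^2\|y^1\|^2\preceq\|y\|^4/4$ and Lemma 4.2 force $\gamma\geqslant\theta^{-b}/32$. The bound is then at least $n^{1/18}/6$. Hence a permutation of the modes can turn a tight relaxation into one with a polynomial gap.

## Conclusions

The equivalence proved in [13] for even orders does not extend to any odd order $m\geqslant3$. For cubics, adding a variable is always at least as good as squaring the gradient, and it can be better by a power of the dimension. For every odd order $m\geqslant5$, either relaxation can be tight while the other has a polynomial gap. Two quantitative questions remain open. The exact exponents of the worst ratios are unknown, and the smallest dimension in which the two relaxations differ for cubics is only known to lie between 4 and 21.
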